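# Minimum controller memory to stabilize a scalar linear system

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scalar system $X_{n+1}=aX_n+Z_n-U_n$, with gain $a>1$ and independent noise of bounded $\alpha$-th moments, can be stabilized by a controller that receives one of $\lfloor a\rfloor+1$ symbols per step. In the known schemes for unbounded noise, the controller remembers past symbols in order to zoom its quantizer. We ask how much it must remember, given a free clock and an unrestricted encoder. To keep the state bounded in probability, it need remember nothing: $\lfloor a\rfloor+1$ control values per step, all fixed in advance, suffice. To keep any moment bounded under i.i.d. unbounded noise, no finite memory suffices at any fixed rate. For $\beta$-moment stability with $0<\beta<\alpha$, the memory needed by time $n$ is $\log\log n+O(1)$ bits for i.i.d. noise with a power-law density, and $\log\log^*n+O(1)$ bits when the noise is i.i.d. Gaussian and the initial state is Gaussian. Both amounts are attained with $\lfloor a\rfloor+1$ symbols. The memoryless scheme rests on a subset-sum construction derived from coin weighing.

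**Index terms.** Linear stochastic control, data rate theorem, finite memory, nonadaptive quantization.

## I. Introduction

We ask how much a rate-limited controller has to remember in order to stabilize the system
$$X_{n+1}=aX_n+Z_n-U_n,\qquad n\ge1, \tag{1}$$
where $a>1$. We regard the initial state as a noise sample by setting $X_0=U_0=0$ and $Z_0=X_1$. The noise has *bounded $\alpha$-moments* if $\sup_{n\ge0}\mathbb E|Z_n|^\alpha<\infty$.

At time $n$ the encoder sends a symbol $W_n=\mathsf f_n(X_1,\dots,X_n)\in[M]=\{1,\dots,M\}$. The controller holds a memory state $S_n\in[K_n]$, starts from $S_1=1$, and computes
$$U_n=\mathsf g_n(S_n,W_n),\qquad S_{n+1}=\mathsf s_n(S_n,W_n). \tag{2}$$
The sequence $K_n$ is deterministic and nondecreasing. We call this an *$M$-bin scheme with $\log K_n$ bits of memory*. The controller is *memoryless* if $K_n\equiv1$.

The maps in (2) may depend on $n$ in any way, so we charge only for what the controller retains about past symbols. The encoder's memory is unrestricted, and at time $n$ it can reconstruct $Z_0,\dots,Z_{n-1}$. Logarithms are to base 2 unless a base is shown, and $\log^*n$ is the number of applications of $\log$ needed to bring $n$ to at most 1.

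A scheme is *$\beta$-moment stable* if $\limsup_n\mathbb E|X_n|^\beta<\infty$. It keeps the state *bounded in probability* if $\sup_n\mathbb P[|X_n|>x]\to0$ as $x\to\infty$.

Kostina, Peres, Ranade and Sellke [1] studied (1) with unlimited memory. For independent noise with bounded $\alpha$-moments, they showed that $M=\lfloor a\rfloor+1$ suffices for $\beta$-moment stability when $\beta<\alpha$, and that it is necessary when $X_1$ has differential entropy greater than $-\infty$. Our main results determine the memory needed at this alphabet size.

**Theorem 1 (achievability without memory).** *Let $X_1,Z_1,Z_2,\dots$ be independent with bounded $\alpha$-moments for some $\alpha>0$. There is an $(\lfloor a\rfloor+1)$-bin scheme with a memoryless controller that keeps the state bounded in probability. Moreover, for every $\gamma<1$ and all sufficiently large $x$, it satisfies*
$$\sup_n\mathbb P[|X_n|>x]\le 2^{-(\log x)^\gamma}. \tag{3}$$

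**Theorem 2 (achievability for moments).** *Let $M=\lfloor a\rfloor+1$, and let $X_1,Z_1,Z_2,\dots$ be arbitrarily dependent.*

1. *If they have bounded $\alpha$-moments and $0<\beta<\alpha$, some $M$-bin scheme with $K_n=O(\log n)$ is $\beta$-moment stable.*
2. *If $\sup_{n\ge0}\mathbb E\exp(|Z_n|^\sigma)<\infty$ for some $\sigma>0$, some $M$-bin scheme with $K_n=O(\log^*n)$ is $\beta$-moment stable for every $\beta>0$.*

**Theorem 3 (converse).** *Let $Z_1,Z_2,\dots$ be i.i.d. copies of $Z$, independent of $X_1$. Suppose that a scheme with finite $M$ is $\beta$-moment stable for some $\beta>0$.*

1. *If $Z$ has unbounded support, then $K_n\to\infty$.*
2. *If $Z$ is Gaussian with positive variance, then $K_n=\Omega(\log^*n)$.*
3. *If $Z$ has a density that is at least $z^{-p}$ for some $p>1$ and all large $z$, then $K_n=\Omega(\log n)$.*

Theorems 2 and 3 give the number of bits of memory up to an additive constant. It is $\log\log n+O(1)$ for Pareto or Student noise when $\beta<\alpha$, and $\log\log^*n+O(1)$ for a Gaussian system. A larger finite alphabet changes only the constant.

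Theorem 1 is sharp in two respects. For i.i.d. unbounded noise, Theorem 3 shows that the right side of (3) cannot be replaced by $2^{-c\log x}$ for any $c>0$. Also, if $a$ is not an integer and $X_1$ has a density, no smaller alphabet keeps the state bounded in probability, even with unlimited memory [1, Sec. III].

For bounded noise and a bounded initial state, a fixed uniform quantizer stabilizes (1) [2], [3]. For unbounded noise, Nair and Evans [4] showed that time-invariant finite-state schemes fail. Their control values are bounded, so a large enough disturbance can never be undone. The usual inference, drawn in [1] among other places, is that the quantizer must adapt its range to the data by zooming [5]. The schemes of [1], [4] and [6]–[9] all do so. In [7] the logarithm of the bin size moves on a lattice by bounded steps, which takes $\log n+O(1)$ bits by time $n$. We know of no earlier scheme with less memory, and of no earlier lower bound on memory for time-varying controllers of (1).

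The argument of [4] does not apply once the controller has a clock, because large control values can then be offered on a schedule. Theorem 1 shows that a schedule is enough for boundedness in probability. Theorem 3 shows that adaptation is nevertheless required for moment stability. For Gaussian systems, among others, we can remove the encoder's memory from Theorem 1 as well. The feedback law is then $U_n=Q_n(X_n)$ for a fixed sequence of quantizers (Theorem 4).

Several of our tools have earlier sources. The cancellation identity in Lemma 4 is the one behind Lindström's Möbius-function method for coin weighing [10]. Representing many numbers as subset sums of fewer numbers was studied by Moulton [11] and Develin [12]. We combine the identity with a random concentrator in the manner of Pinsker [13], and with a hierarchy of rare faults in the spirit of Gács [14]. Our encoders stabilize a virtual state, as in Sahai and Mitter [15]. Counting memory separately from a clock is familiar from stochastic games [16].

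Sections II, III and IV prove Theorems 1, 2 and 3, respectively. Section V treats memoryless encoders and delays. The Appendix contains the subset-sum construction.

## II. Achievable scheme without memory

In this section and the next, $M=\lfloor a\rfloor+1$, and $k\ge3$ is a fixed integer with
$$a^k\le M^{k-2}/4. \tag{4}$$
A *uniform step with range $C$* divides $[-C,C]$ into $M$ equal cells. The encoder names the cell containing a given $x\in[-C,C]$, and the controller applies $a$ times its midpoint. This control $u$ satisfies
$$|ax-u|\le(a/M)C. \tag{5}$$

### A. The idea

We split each noise sample into a bounded part and an overflow, which is usually zero. Uniform steps handle the bounded parts, and by (4) they can spare every $k$-th time slot. The encoder records the overflows as debts, to be repaid in the spare slots.

In a spare slot, the controller offers one predetermined amount, which the encoder accepts or declines. Every repayment is therefore a subset sum of a fixed list. We cannot give each possible debt its own slots, since debts of all sizes can arise at all times. The next lemma allows rare debts to share slots.

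**Lemma 1.** *Let $b\ge m\ge2$ be integers, and let $N$ be a power of two with $r=2^{-4m-2}N\ge1$. For any reals $y_1,\dots,y_N$, there is a list of at most $48Nb/\sqrt m$ reals whose subset sums include every number*
$$\sum_{i=1}^Nq_iy_i,\qquad q_i\in\mathbb Z,\quad |q_i|<2^b,\quad \#\{i:q_i\ne0\}\le r.$$
*Each entry of the list has magnitude at most $2^b\sum_i|y_i|$.*

*Proof.* See the Appendix. ∎

Plain binary expansion would use on the order of $Nb$ entries, so sparsity saves a factor of order $\sqrt m$. We apply the lemma on a hierarchy of time scales, with $m=j^4$ at level $j$. Level $j$ then occupies a fraction $O(j^{-2})$ of the time, so all levels fit into the spare slots. Debts too dense or too large for one level pass to the next, where they are far rarer.

### B. The algorithm

Fix a large integer $j_0$ depending on $a,k,\alpha$, and then a small $\varepsilon\in(0,1]$. After dividing states, noise and controls by a constant, we may assume that $\mathbb E|Z_n|^\alpha\le\varepsilon$ for all $n\ge0$.

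**1) Splitting the noise.** Put $\nu(n)=\lceil n\log a\rceil$, so that $a^n2^{-\nu(n)}\in(\frac12,1]$. Let $\xi_n$ be $Z_n$ rounded toward zero to a multiple of $a^n2^{-\nu(n)}$, and define the *debt* $D_n=a^{-n}\xi_n$. Then
$$|Z_n-\xi_n|\le1,\qquad D_n\in2^{-\nu(n)}\mathbb Z,\qquad |D_n|\le a^{-n}|Z_n|, \tag{6}$$
and $D_n=0$ whenever $|Z_n|\le\frac12$.

**2) The bounded part.** Times divisible by $k$ are *spare*. The encoder maintains the virtual state
$$\tilde X_0=0,\qquad\tilde X_{n+1}=a\tilde X_n+(Z_n-\xi_n)-U_n\mathbf 1\{k\nmid n\}.$$
Set $C_0=0$. Let $C_{n+1}=aC_n+1$ if $n$ is spare, and $C_{n+1}=(a/M)C_n+1$ otherwise. At each time that is not spare, apply a uniform step with range $C_n$ to $\tilde X_n$. By (5), $|\tilde X_n|\le C_n$, and by (4), the deterministic sequence $C_n$ is bounded. The true state is
$$X_n=\tilde X_n+a^{n-1}\Big(\sum_{t<n}D_t-\sum_{t<n,\ k\mid t}a^{-t}U_t\Big). \tag{7}$$

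**3) Blocks.** For $j\ge j_0$, let $T_j=2^{j^6}$. The *blocks of level $j$* are the time intervals $[iT_j,(i+1)T_j)$, $i\ge0$. For $j>j_0$, such a block consists of $N_j=T_j/T_{j-1}$ blocks of level $j-1$, its *children*. Put $r_j=2^{-4j^4-2}N_j$, which is a positive integer because $j_0$ is large.

- A block of level $j_0$ is *bad* if it contains a time $t$ with $|Z_t|>\frac12$.
- A block of level $j>j_0$ is *bad* if it has more than $r_j$ bad children, or contains a time $t$ with $|Z_t|>2^{T_{j-1}}$.

All other blocks are *good*. A time $t$ is *charged* to the good block of lowest level that contains it, if there is one. For a good block $I$, let $D(I)$ be the sum of the debts of the times charged to $I$. The encoder knows $D(I)$ when $I$ ends. All debts in a good block of level $j_0$ are zero.

**4) Lists.** Let $I$ be a good block of level $j>j_0$. All times charged to $I$ lie in its bad children, of which there are at most $r_j$. By (6), the child $[e-T_{j-1},e)$ contributes $q\,2^{-\nu(e)}$ to $D(I)$, where $q$ is an integer with
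$$|q|\le2T_{j-1}(2a)^{T_{j-1}}<2^{b_j},\qquad b_j=\lceil\log a+3\rceil\,T_{j-1}.$$

For every block $I$ of level $j>j_0$, apply Lemma 1 with $m=j^4$ and $b=b_j$ to the $N_j$ numbers $2^{-\nu(e)}$ associated with its children. This gives a list $\mathcal G(I)$ of length at most
$$48\lceil\log a+3\rceil\,T_j/j^2. \tag{8}$$
The list does not depend on the noise, and $D(I)$ is one of its subset sums whenever $I$ is good.

**5) The schedule.** Let $\ell_j=\lceil\frac32\log j\rceil$. Since $\sum_{j>j_0}2^{-\ell_j}\le1$, there is a binary prefix code with these lengths. Give the spare time $kn$ to level $j$ if the binary digits of $n$, read from the least significant and padded with zeros, begin with the $j$-th codeword.

Different levels receive disjoint sets of times. Each block of level $j$ contains at least $\lfloor T_j/(2kj^{3/2})\rfloor$ times given to level $j$, which exceeds (8) because $j_0$ is large. Assign the entries of $\mathcal G(I)$ to distinct such times in the level-$j$ block that follows $I$.

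**6) Repayment.** If the entry $g$ is assigned to time $t$, the controller applies $U_t=a^tg$ when $W_t=1$, and $U_t=0$ otherwise. At unassigned spare times it applies zero. If $I$ is good and has a bad child, the encoder selects entries of $\mathcal G(I)$ that sum to $D(I)$. Otherwise it selects none.

At every time, $U_n$ is a function of $n$ and $W_n$ alone, so the controller is memoryless.

### C. Overview of the analysis

The debts charged to a block are cancelled exactly by the end of the next block of the same level. Hence only two blocks per level affect (7) at any moment, and a block of level $j$ contributes at most $2^{O(T_j)}$. It contributes nothing unless it has a bad child. We show that this event has probability at most $2^{-T_j^{1-o(1)}}$, which leads to (3).

### D. Precise analysis

**Lemma 2.** *Let $\lambda_j=2^{-7j^5}T_j$. If $j_0$ is large enough and $\varepsilon$ is then small enough, every block of level $j\ge j_0$ is bad with probability at most $2^{-\lambda_j}$.*

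*Proof.* At level $j_0$, Markov's inequality bounds the probability by $T_{j_0}2^\alpha\varepsilon$, and we choose $\varepsilon$ accordingly.

Let $j>j_0$. The children of a block are bad independently of one another. By induction, the block is bad with probability at most
$$\big(N_j2^{-\lambda_{j-1}}\big)^{r_j}+T_j2^{-\alpha T_{j-1}}. \tag{9}$$
For large $j$ we have $N_j\le2^{\lambda_{j-1}/2}$ and $T_j\le2^{\alpha T_{j-1}/2}$. Also,
$$\frac{r_j\lambda_{j-1}}{\lambda_j}=2^{7(j^5-(j-1)^5)-4j^4-2}\to\infty,\qquad\frac{T_{j-1}}{\lambda_j}\ge2^{j^5}\to\infty.$$
Thus, if $j_0$ is large, each term of (9) is at most $2^{-\lambda_j-1}$. ∎

*Proof of Theorem 1.* Fix $n\ge1$ and $j>j_0$. At each level, call the block containing $n$ and its predecessor, if any, *recent*. Let $E_j$ be the event that no recent block of level greater than $j$ has a bad child. By Lemma 2, for large $j$ and uniformly in $n$,
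$$\mathbb P[E_j^c]\le\sum_{i>j}2N_i2^{-\lambda_{i-1}}\le2^{-\lambda_j/3}. \tag{10}$$

Assume $E_j$. At a high enough level, the first block contains $[0,n]$, is recent, and has only good children. So every $t<n$ is charged to some block.

We can therefore write the bracket in (7) as a sum over good blocks $I$ of level greater than $j_0$. The term of $I$ is the total debt charged to it from times before $n$, minus the entries of $\mathcal G(I)$ applied before $n$. This term vanishes in three cases:

- If $I$ precedes the recent blocks of its level, it has been repaid in full.
- If $I$ follows them, it has not begun.
- If $I$ is recent and of level greater than $j$, it has no bad child, so nothing is charged or selected.

At most $2j$ blocks remain. Consider one of level $i\le j$, starting at a time $s>n-2T_i$. It has at most $T_i$ debts, each of magnitude at most $a^{-s}2^{T_{i-1}}$. Its list has at most $T_i$ entries, each of magnitude at most $a^{-s}2^{b_i}N_i$ by Lemma 1. Its contribution to $|X_n|$ is therefore at most
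$$a^{2T_i}\,T_i\,\big(2^{T_{i-1}}+2^{b_i}N_i\big)=2^{O(T_i)}.$$

Hence $|X_n|\le2^{cT_j}$ on $E_j$, with $c$ independent of $n$ and $j$. Given a large $x$, choose $j$ with $cT_j\le\log x<cT_{j+1}$. By (10), $\sup_n\mathbb P[|X_n|>x]\le2^{-\lambda_j/3}$. Since $\log\lambda_j/\log T_{j+1}\to1$, this proves (3). ∎

## III. Achievable scheme for moment stability

### A. The idea

A zooming controller uses its memory to follow the slow contraction of its range after a disturbance. We let the clock do this instead. We divide the possible logarithms of the range into bands. Within each band, a predetermined pointer descends by one per round and then returns to the top. The controller stores only which band is in use. Wide bands save memory but overestimate the state, and the tail of the noise determines how wide they can be.

### B. The algorithm

**1) Rounds.** Round $i\ge0$ consists of the times $ik+1,\dots,ik+k$. Put $A=a^k$, $x_i=X_{ik+1}$ and $w_0=X_1$. Then
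$$x_{i+1}=Ax_i+w_{i+1}-u_i,$$
where
$$w_{i+1}=\sum_{t=1}^ka^{k-t}Z_{ik+t},\qquad u_i=\sum_{t=1}^ka^{k-t}U_{ik+t}.$$
The encoder knows $w_0,\dots,w_i$ when round $i$ starts.

**2) Bands.** Let $d_1\le d_2\le\cdots$ be powers of two that tend to infinity, to be chosen later. Put $h_0=0$ and $h_j=d_1+\dots+d_j$. The pointers are
$$c_0(i)=0,\qquad c_j(i)=h_j-(i\bmod d_j)\in(h_{j-1},h_j]\quad(j\ge1).$$
Each period divides the next, so for $j\ge1$,
$$c_j(i)-1\in\{c_j(i+1),\,c_{j-1}(i+1)\}. \tag{11}$$
The first alternative holds if $d_j\nmid i+1$, and the second holds otherwise.

**3) The controller.** The controller stores a band index, initially zero. It applies no control in the first two steps of a round. The first symbol tells it whether to decrease the index by one, and the second whether to increase it by one.

Let $J_i$ be the resulting index in round $i$, and let $e_i=c_{J_i}(i)$. The remaining steps are uniform steps with ranges $a^22^{e_i}(a/M)^t$, $0\le t\le k-3$. These ranges depend only on $J_i$ and the time. Given any $v$ with $|v|\le2^{e_i}$, the encoder can apply these steps to a noiseless trajectory started at $v$. By (4) and (5), this yields
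$$|Av-u_i|\le2^{e_i-2}. \tag{12}$$

**4) Requests.** For $j\ge1$, define
$$\tau_j=j+\big\lceil\sqrt{h_{j-1}}\big\rceil,\qquad\theta_j=A^{-\tau_j}2^{h_{j-1}-j-1}.$$
Since $d_j\to\infty$, we have $\theta_j=2^{(1-o(1))h_{j-1}}$. The *class* $j(l)$ of $w_l$ is the least $j\ge1$ with $|w_l|\le\theta_j$.

A disturbance $w_l$ of class $j$ is ignored until round $s=l+\tau_j$, when it is *admitted*. It requests the band $J_i^{(l)}$ in round $i$, as follows.

- For $i\le s$, put $J_i^{(l)}=\max\{0,\,j-(s-i)\}$.
- For $i>s$, let $J_i^{(l)}$ be the index $J$ with $c_J(i)=\max\{0,\,c_j(s)-(i-s)\}$.

By (11), the index in the second case exists. Each request changes by at most one per round, never exceeds $j$, and vanishes unless
$$l+\sqrt{h_{j-1}}<i<l+\tau_j+h_j. \tag{13}$$

The encoder sets $J_i=\max_lJ_i^{(l)}$. By (13), this depends only on disturbances it has already seen, and $J_0=0$. It changes by at most one per round, so it can be conveyed to the controller. The pointer value along each request drops by at most one per round, and $e_i$ is the largest of these values. Hence
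$$e_i\ge e_{i-1}-1. \tag{14}$$

**5) The virtual state.** Put $v_0=0$ and
$$v_i=Av_{i-1}-u_{i-1}+\sum_{l:\ w_l\text{ admitted in round }i}A^{i-l}w_l.$$
In round $i$ the encoder applies (12) with $v=v_i$.

### C. Precise analysis

*Proof of Theorem 2.* We first check by induction that $|v_i|\le2^{e_i}$, so that step 5 is legitimate. By (12) and (14), $|Av_{i-1}-u_{i-1}|\le2^{e_i-1}$. At most one disturbance of each class $j$ is admitted in round $i$. If there is one, then $J_i\ge j$, and its term has magnitude at most $2^{h_{j-1}-j-1}\le2^{e_i-j-1}$. Summing over $j\ge1$ completes the induction.

By (13), $J_i\ge j\ge1$ implies $h_{j-1}\le i^2$. So the scheme can be implemented with
$$K_n=1+\max\{j:h_{j-1}\le n^2\}. \tag{15}$$

Let $H_i$ be the largest $h_{j(l)}$ over all $l$ with $l\le i\le l+\tau_{j(l)}+h_{j(l)}$. By (13), $e_i\le H_i$. The difference $x_i-v_i$ is the sum of $A^{i-l}w_l$ over those $l\le i$ that have not yet been admitted. The terms of class $j$, if there are any, have total magnitude at most
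$$\theta_j\sum_{t=0}^{\tau_j-1}A^t\le\frac{2^{H_i-j-1}}{A-1}.$$
Thus $x_i$ and all controls of round $i$ are $O(2^{H_i})$. For $n$ in round $i$, it follows that $|X_n|$ is at most a constant times $2^{H_i}+\max_{1\le t\le k}|Z_{ik+t}|$.

It remains to bound $\mathbb E\,2^{\beta H_i}$. By a union bound over $l$,
$$\mathbb E\,2^{\beta H_i}\le2^{\beta h_1}+\sum_{j\ge2}(\tau_j+h_j+1)\,2^{\beta h_j}\sup_l\mathbb P[|w_l|>\theta_{j-1}]. \tag{16}$$

*Part 1.* Choose an integer $p\ge2$ with $\beta(1+\frac4{p-1})<\alpha$, and take $d_j=2^{\lfloor j/p\rfloor}$. For $j>p$ we have $h_{j-2}\ge(p-1)d_j/2$, so $h_j\le(1+\frac4{p-1})h_{j-2}$. By Markov's inequality, the probability in (16) is at most $2^{-(\alpha-o(1))h_{j-2}}$. Hence the series converges. Since $h_j$ grows exponentially, (15) gives $K_n=O(\log n)$.

*Part 2.* Take $d_1=d_2=64$ and $d_j=2^{\sqrt{d_{j-2}}}$. Then $h_j\le jd_j=2^{o(h_{j-2})}$. The probability in (16) is at most $\exp(-2^{(\sigma-o(1))h_{j-2}})$, so the series converges for every $\beta$. Finally, $d_{j+4}\ge2^{d_j}$ for large $j$, and (15) gives $K_n=O(\log^*n)$. ∎

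## IV. Converse

We show that a stable controller must keep control values available in many disjoint ranges of magnitude. For power-law noise, a single large disturbance shows this. For general unbounded noise, we use bursts of disturbances.

Assume the hypotheses of Theorem 3. Let $\mathcal U_t$ be the range of $\mathsf g_t$, a deterministic set with at most $MK_t$ elements. For an interval $I\subset(0,\infty)$, put
$$\mu_t(I)=\#\{u\in\mathcal U_t:|u|\in I\},\qquad\bar\mu_n(I)=\frac1n\sum_{t=n}^{3n-1}\mu_t(I).$$
For disjoint intervals $I_1,I_2,\dots$, we have
$$\sum_i\bar\mu_n(I_i)\le2MK_{3n}. \tag{17}$$
For $T\le n$, we also have
$$\frac1n\sum_{s=n}^{2n-1}\sum_{t=0}^{T-1}\mu_{s+t}(I)\le T\bar\mu_n(I). \tag{18}$$

Choose $n_0$ such that $\sup_{n\ge n_0}\mathbb E|X_n|^\beta<\infty$. The state $X_{n+1}$ is the sum of the independent variables $aX_n-U_n$ and $Z_n$, so $\mathbb E|Z|^\beta<\infty$. By (1), the controls $U_n$ with $n\ge n_0$ also have bounded $\beta$-moments.

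Let $F(s,T,R)$ be the event that $|X_t|\le R$ and $|U_t|\le R$ for all $s\le t\le s+T$. By Markov's inequality, there is a constant $C$ such that
$$\mathbb P[F(s,T,R)^c]\le CTR^{-\beta}\qquad(s\ge n_0,\ T\ge1). \tag{19}$$
We will use (1) in the form
$$a^{1-T}X_{s+T}=aX_s+\sum_{t=0}^{T-1}a^{-t}(Z_{s+t}-U_{s+t}). \tag{20}$$

*Proof of Theorem 3, part 3.* Fix $\rho>\max\{1,2p/\beta\}$. For large $r$, put $R=r^\rho$ and $T=1+\lceil\log_aR\rceil$, and let $s\ge n_0$.

Given $X_1$ and all noise samples other than $Z_s$, let $\mathcal Z$ be the set of values $z\in[r^2,2r^2]$ of $Z_s$ for which $F(s,T,R)$ holds. By (19) and the lower bound on the density,
$$\mathbb E[r^2-\operatorname{Leb}(\mathcal Z)]\le(2r^2)^pCTR^{-\beta}.$$
The right side tends to zero as $r\to\infty$. We may therefore fix the other variables so that $\operatorname{Leb}(\mathcal Z)\ge r^2/2$.

For $z\in\mathcal Z$, the left side of (20) has magnitude at most 1. The controls of magnitude at most $r$ contribute at most $ra/(a-1)$. So the times and values of the controls with magnitude in $(r,R]$ determine $z$ to within $O(r)$. The number of possibilities for these controls is at most
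$$\prod_{t<T}\big(1+\mu_{s+t}((r,R])\big)\le2^{\sum_{t<T}\mu_{s+t}((r,R])}.$$
It follows that $\sum_{t<T}\mu_{s+t}((r,R])\ge\log r-O(1)$, uniformly in $s$.

Since $T=O(\log r)$, (18) gives constants $c>0$ and $r_0>1$ such that $\bar\mu_n((r,r^\rho])\ge c$ whenever $r\ge r_0$ and $n\ge\max\{n_0,T\}$. The choices $r=r_0^{\rho^i}$ give disjoint intervals, and $\Omega(\log n)$ of them satisfy $T\le n$. Now (17) and the monotonicity of $K_n$ give $K_n=\Omega(\log n)$. ∎

For the other two parts, fix $z_0$ with $\mathbb P[|Z|\le z_0]\ge\frac12$. Put $\eta=(a-1)/(32a)$, and fix an integer $\ell$ with $a^\ell\ge65$.

**Lemma 3.** *There is an integer $\kappa\ge2\ell$ with the following property. Suppose that $r\ge\max\{2z_0,1/\eta\}$ and $q=\mathbb P[r\le|Z|\le2r]>0$. Put*
$$\Lambda=\lceil\log(2/q)\rceil,\qquad\Gamma(r)=(\kappa\Lambda)^{\Lambda+1},\qquad I(r)=(\eta r,\,a^{\Gamma(r)}].$$
*Then, for all $n\ge\max\{n_0,2\Gamma(r)\}$,*
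$$\bar\mu_n(I(r))\ge\frac1{4(\ell+\kappa)}.$$

*Proof.* Choose $\kappa\ge2\ell$ so large that
$$2^x\cdot2C\kappa x\cdot a^{-\beta\kappa x}\le\tfrac12\qquad\text{for all }x\ge1. \tag{21}$$
Fix $s\ge n_0$ and an integer $b\ge2$. Put $R=a^{\kappa\Lambda b}$, $T=2\kappa\Lambda b$ and $F=F(s,T,R)$.

*Coupled bursts.* For $0\le i<b$, draw $\zeta_i^0$ from the law of $Z$ conditioned on $|Z|\le z_0$, and $\zeta_i^1$ from its law conditioned on $r\le|Z|\le2r$. Draw $X_1$ and the noise at all times other than $s,s+\ell,\dots,s+(b-1)\ell$ from their own laws. All these draws are independent. For each pattern $\omega\in\{0,1\}^b$, run the closed loop with $Z_{s+i\ell}=\zeta_i^{\omega_i}$.

Each run has the law of the original system conditioned on an event of probability at least $2^{-\Lambda b}$. By (19) and (21), it satisfies $F$ with probability at least $\frac12$. We can therefore fix all the draws so that at least $2^{b-1}$ runs satisfy $F$.

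*Signatures.* For $0\le t<T$, call the control $U_{s+t}$ *negligible* in either of these cases:

- $t<2\ell b$ and $|U_{s+t}|\le\eta r$;
- $t\ge2\ell b$ and $|U_{s+t}|\le\eta ra^{\ell b}$.

The *signature* of a run is the sequence $(U_{s+t})_{0\le t<T}$ with the negligible controls replaced by zero. We claim that distinct runs satisfying $F$ have distinct signatures.

Suppose that two of them share a signature, and that their patterns first differ at index $i$. By causality, the runs have the same $X_s$ and the same controls through time $s+i\ell$. Subtract their identities (20) and multiply by $a^{i\ell}$. The noise at time $s+i\ell$ contributes a term of magnitude $|\zeta_i^1-\zeta_i^0|\ge r/2$. The other terms are bounded as follows.

- The later noise samples contribute at most $4r/(a^\ell-1)\le r/16$.
- The controls with $i\ell<t<2\ell b$ contribute at most $2\eta r/(a-1)\le r/16$.
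- The controls with $t\ge2\ell b$ contribute at most $2\eta r\,a^{2\ell b}\sum_{t\ge2\ell b}a^{-t}=r/16$.
- The terminal states contribute at most $2Ra^{\ell b+1-T}\le2\le r/16$.

These add up to at most $r/4$, a contradiction. This proves the claim.

*Counting.* Counting the possible signatures, and using $\log(1+\mu)\le\mu$ for integers $\mu\ge0$, we obtain
$$b-1\le\sum_{t<2\ell b}\mu_{s+t}\big((\eta r,R]\big)+\sum_{t<T}\mu_{s+t}\big((\eta ra^{\ell b},R]\big).$$
For $n\ge\max\{n_0,T\}$, average over $s$ using (18), and divide by $b$:
$$\tfrac12\le2\ell\,\bar\mu_n\big((\eta r,a^{\kappa\Lambda b}]\big)+2\kappa\Lambda\,\bar\mu_n\big((\eta ra^{\ell b},a^{\kappa\Lambda b}]\big). \tag{22}$$

Apply (22) with $b=(\kappa\Lambda)^i$ for $i=1,\dots,\Lambda$. In each case $T\le2\Gamma(r)$, and both intervals lie in $I(r)$. Since $\eta r\ge1$, the second interval lies in $(a^b,a^{\kappa\Lambda b}]$, so the second intervals are disjoint for different $i$. Averaging the $\Lambda$ inequalities gives $\frac12\le(2\ell+2\kappa)\bar\mu_n(I(r))$. ∎

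*Proof of Theorem 3, parts 1 and 2.* If $Z$ is unbounded, Lemma 3 applies to arbitrarily large $r$. We can thus find any prescribed number of disjoint intervals $I(r)$, and the lemma holds for all of them once $n$ is large. By (17), $K_n\to\infty$.

If $Z$ is Gaussian, the lemma applies to all large $r$, with $\Lambda=O(r^2)$. Start from a large $r_0$ and put $r_{i+1}=2^{2^{2^{r_i}}}$. Then $\eta r_{i+1}\ge a^{\Gamma(r_i)}$ and $r_{i+1}\ge2\Gamma(r_i)$. So the intervals $I(r_i)$ are disjoint, and for $n\ge n_0$ the lemma applies to every $i$ with $r_{i+1}\le n$. There are $\frac13\log^*n-O(1)$ such indices, and (17) gives $K_n=\Omega(\log^*n)$. ∎

## V. Generalizations

### A. Memoryless encoders

The encoder of Section II keeps a long record of debts. That record can be dispensed with. The first part of the next theorem is the Derman–Strauch argument [17]. The second removes randomization in the spirit of [18], with a multiplicative error bound that preserves (3) over an infinite horizon.

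**Theorem 4.** *Assume the hypotheses of Theorem 1.*

1. *The bound (3) can be achieved by a memoryless controller together with a randomized $(\lfloor a\rfloor+1)$-bin encoder that sees only $n$ and $X_n$.*
2. *Suppose also that each of $X_1,Z_1,Z_2,\dots$ has a positive density that is Gaussian or has a Lipschitz logarithm. Then there are deterministic measurable maps $Q_n:\mathbb R\to\mathbb R$, each taking at most $\lfloor a\rfloor+1$ values, such that the feedback law $U_n=Q_n(X_n)$ achieves (3).*

*Proof.* Under the scheme of Theorem 1, let $P_n$ be the law of $X_n$, and write $U_n=\mathsf g_n(W_n)$.

For part 1, let the new encoder draw its symbol from the conditional law of $W_n$ given $X_n$ in that scheme. Since $Z_n$ is independent of $(X_n,W_n)$, induction shows that the state still has law $P_n$.

For part 2, fix $n$. Let $f$ be the density of $Z_n$, and let $V=aX_n-U_n$. The density of $P_{n+1}$ is $\varphi(y)=\mathbb Ef(y-V)$. We claim that for each compact interval $L$ there is $\delta>0$ such that
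$$|f(y-v)-f(y-v')|\le2^{-n}\varphi(y)\quad\text{for all }y\in\mathbb R\text{ and }v,v'\in L\text{ with }|v-v'|\le\delta. \tag{23}$$

If $\log f$ is Lipschitz, then $f(y-v)/\varphi(y)$ is bounded over $y\in\mathbb R$ and $v\in L$. Also, $f(y-v')/f(y-v)\to1$ uniformly as $\delta\to0$. Together these give (23).

If $f$ is Gaussian, note that the support of $V$ is unbounded in both directions, because $X_n$ has a positive density and $U_n$ takes finitely many values. Hence $\sup_{v\in L}f(y-v)/\varphi(y)\to0$ as $|y|\to\infty$. On bounded sets of $y$, the function $\varphi$ is bounded away from zero, and (23) follows from the uniform continuity of $f$.

Now partition $\mathbb R$ into countably many intervals $I$, each so short that the inequality in (23) holds for $v=ax-\mathsf g_n(w)$ and $v'=ax'-\mathsf g_n(w)$ whenever $x,x'\in I$ and $w\in[M]$. Since $P_n$ has no atoms, we can cut each $I$ into $M$ pieces with $P_n$-masses $\mathbb P[X_n\in I,W_n=w]$. Set $Q_n=\mathsf g_n(w)$ on the $w$-th piece.

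Each pair $(I,w)$ keeps its probability under this change. So if $X\sim P_n$ is independent of $Z_n$, then (23) shows that $aX-Q_n(X)+Z_n$ has density at most $(1+2^{-n})\varphi$. By induction, the law $P_n'$ of the state under the new feedback law satisfies
$$P_n'\le\prod_{t=1}^{n-1}(1+2^{-t})\,P_n\le3P_n$$
as measures. The factor 3 is absorbed by applying (3) with a larger $\gamma<1$. ∎

The bins of these quantizers are unions of intervals.

### B. Constant delays

Theorems 1 and 2 remain true if each symbol reaches the controller $d$ steps late. The reduction is that of [1, Sec. IV-A], and it costs no memory. The encoder simulates the undelayed loop $(X_n',U_n')$ driven by the same noise. The controller is silent for $d$ steps and then applies $U_{n+d}=a^dU_n'$. This gives
$$X_{n+d}=a^dX_n'+\sum_{t=0}^{d-1}a^{d-1-t}Z_{n+t},$$
so the tail and moment bounds carry over.

## VI. Conclusion

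For the scalar system (1), boundedness in probability and moment stability make very different demands on a controller with a clock. Under independent noise with a bounded moment, the first needs no memory. Under i.i.d. unbounded noise, the second needs unbounded memory, although $\log\log n+O(1)$ bits suffice for power-law noise with $\beta<\alpha$, and $\log\log^*n+O(1)$ bits suffice for Gaussian systems. Both amounts are optimal.

The memoryless scheme is an existence result. Its constants are very large, and it relies on exact cancellation, which requires exact knowledge of $a$ and exact actuation. We have not determined whether memory becomes necessary for boundedness in probability when the gain is uncertain, or whether the bins in Theorem 4 can be taken to be intervals. Vector systems are also left open.

## Appendix: Proof of Lemma 1

We first treat a single nonzero coefficient.

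**Lemma 4.** *Let $m\ge1$ and $L\le\binom{2m}m$. For any reals $y_1,\dots,y_L$, there is a list of $4^m$ reals, each of magnitude at most $\sum_i|y_i|$, whose subset sums include $qy_i$ for every $i$ and every integer $q$ with $|q|\le2^{m-1}$.*

*Proof.* Choose distinct $m$-element subsets $V_1,\dots,V_L$ of $[2m]$. For each $E\subseteq[2m]$, put
$$g_E=(-1)^{|E|}\sum_{l:\,E\subseteq V_l}y_l.$$
Fix $i$ and $q$. The set $V_i$ has $2^{m-1}$ subsets of each parity. Let $\mathcal A$ consist of $|q|$ of them, of even size if $q\ge0$ and of odd size otherwise. Then
$$\sum_{E:\,E\cap V_i\in\mathcal A}g_E=\sum_{l=1}^Ly_l\sum_{E\subseteq V_l:\ E\cap V_i\in\mathcal A}(-1)^{|E|}.$$
For $l=i$, the inner sum equals $q$. For $l\ne i$, pick an element of $V_l\setminus V_i$. Adding or removing it preserves $E\cap V_i$ and reverses the sign, so the inner sum vanishes. ∎

*Proof of Lemma 1.* Let $L$ be the largest power of two not exceeding $\binom{2m}m$. Since $\binom{2m}m\ge4^m/(2\sqrt m)$, we have
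$$4^m/(4\sqrt m)\le L\le4^m.$$
Put $G=N/L$, which is an integer. Take three independent uniformly random partitions of $[N]$ into $G$ labelled groups of size $L$.

We claim that with positive probability, every set of $s\le r$ indices meets at least $s$ of the $3G$ groups. If a set of size $s$ fails this, some collection of $s$ groups includes all the groups that it meets. Fix the set and the collection, and suppose that the collection has $s_1,s_2,s_3$ groups from the three partitions. The probability of this inclusion is at most
$$\prod_{t=1}^3(s_t/G)^s\le\big(s/(3G)\big)^{3s}.$$
Since $L^2r/N\le\frac14$, the total failure probability is at most
$$\sum_{s=1}^r\Big(\frac{eN}s\Big)^s\Big(\frac{3eG}s\Big)^s\Big(\frac s{3G}\Big)^{3s}=\sum_{s=1}^r\Big(\frac{e^2L^2s}{9N}\Big)^s\le\sum_{s\ge1}4^{-s}<1.$$
This proves the claim. Fix partitions with this property. By Hall's marriage theorem, any set of at most $r$ indices can be matched to distinct groups that contain them.

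For each group and each integer $d$ with $0\le d<\lceil b/(m-1)\rceil$, take the list of Lemma 4 for the numbers $2^{d(m-1)}y_i$, where $i$ ranges over the group. Concatenate all these lists. Every entry has magnitude at most $2^b\sum_i|y_i|$, and the total length is at most
$$\frac{3N}L\cdot\frac{4b}m\cdot4^m\le\frac{48Nb}{\sqrt m}.$$

Given $q_1,\dots,q_N$ as in the lemma, match the indices with $q_i\ne0$ to distinct groups. Expand each $|q_i|$ in base $2^{m-1}$, and give its digits the sign of $q_i$. By Lemma 4, the contribution of digit $d$ to $q_iy_i$ is a subset sum of the $d$-th list of the group matched to $i$. No list is used twice, so $\sum_iq_iy_i$ is a subset sum of the concatenation. ∎
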